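# Best of All Baselines: Individual-Sequence Bounds for Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastically constrained regime, the mean losses of the arms are fixed gaps added to an arbitrary baseline sequence. Amir, Azov, Koren and Livni showed that, with unit switching costs, the worst baseline costs a best-of-both-worlds algorithm about $1/\Delta^2$, where $\Delta$ is the gap. We ask what each individual baseline costs.

We give one algorithm that has minimax optimal adversarial regret and that, on every baseline, pays at most a polylogarithmic factor per arm more than the cheapest linear experiment designed for that baseline in hindsight. The gaps must be at least $T^{-1/16}$, but nothing is assumed about the baseline except that it is oblivious. For example, the regret is $\tilde O(1/\Delta+d)$ per arm if the baseline is a sum of $d$ unknown sinusoids.

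For a fixed number of arms, the bound is tight up to logarithmic factors under every stationary Gaussian law for the baseline. This holds even against algorithms that know the law and offer no adversarial guarantee. Our algorithm is not computationally efficient.

## 1 Introduction

In the multi-armed bandit problem, a player picks one of $K$ arms in each of $T$ rounds, sees only the loss of that arm, and is compared with the best fixed arm. The losses may be *adversarial*. They may also be *stochastically constrained* [17]: arm $i$ has mean $b_t+\Delta_i$, where the gaps $\Delta_i$ are fixed and the *baseline* $b_1,\dots,b_T$ is arbitrary. Best-of-both-worlds algorithms do well in both regimes without being told which one they face. When switching is free, the baseline does not affect the optimal rate [18].

A unit cost per switch changes this. The minimax adversarial regret becomes $\tilde\Theta(K^{1/3}T^{2/3})$ [3, 8], and Gan [9] recently determined its logarithmic factor. Rouyer, Seldin and Cesa-Bianchi [15] combined this adversarial rate with regret $O(T^{1/3}/\Delta)$ in the stochastically constrained regime. Amir, Azov, Koren and Livni [2] improved the latter to $O(\log T/\Delta^2)$ and proved a nearly matching lower bound.

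That lower bound uses a particular baseline, the multi-scale random walk of [8]. A constant baseline allows regret $O(\log T/\Delta)$ when no adversarial guarantee is required [1], and Amir et al. asked what can be achieved there with such a guarantee. These are two extreme cases of a general question: how much does a given baseline cost?

A player who knew the baseline could design an experiment for it. She would fix a schedule of switches, and weight her observations so that the baseline cancels and the gap remains. In this work we show that a player who knows nothing can match the best such experiment, up to logarithmic factors, on every baseline. She can also keep the optimal adversarial guarantee.

The difficulty is that there are exponentially many experiments of length $n$, and the player can afford only $n\operatorname{polylog}T$ rounds to compete with them. Moreover, weights fitted to the past can fail at once, because the baseline may start to oscillate at a new frequency. We represent each experiment by a distribution over frequencies, which makes the schedule learnable. We then suppress loud frequencies in the same data that we use to measure the gap.

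**Related work.** The outline of our algorithm follows [4, 6]: eliminate arms, monitor them at a decaying rate, and fall back if a test fails. Competing with an unknown linear filter through the Fourier domain goes back to Juditsky and Nemirovski [11], who study denoising, where there is no schedule to choose. Schedules for a known class of trends, or for the worst case, are studied in experimental design [5, 7]. We also use bounded scores [10], entropic learning over a convex hull [12], randomized halving [14], and Bernstein's inequality in the manner of [13].

## 2 Setup and Background

In round $t$ the player selects $I_t\in[K]$ and observes $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. Let $\mathcal S_t$ be the number of switches up to round $t$, with the first round counted as a switch. The switching cost regret is
$$\mathcal R_T=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})+\mathcal S_T\Big].$$

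**Adversarial regime.** The loss vectors are arbitrary and fixed before the game.

**Stochastically constrained regime.** The loss vectors are independent across rounds, and $\mathbb E\ell_{t,i}=b_t+\Delta_i$. The baseline $b$ is arbitrary and fixed before the game. It may depend on $T$ and on the gaps, and random baselines are covered by conditioning. There is a unique arm $i^\star$ with $\Delta_{i^\star}=0$, and $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i>0$. The loss distributions may differ between arms and between rounds. Here $\mathcal R_T=\mathbb E[\sum_t\Delta_{I_t}+\mathcal S_T]$.

The algorithm of [2, Theorem 1] has adversarial regret $O(K^{1/3}T^{2/3})$ and stochastically constrained regret
$$O\Big(\frac{\log T}{\Delta_{\min}}\sum_{i\neq i^\star}\frac1{\Delta_i}\Big).\tag{1}$$
The minimax adversarial regret for $K\le T$ is $\Theta\big(K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)\big)$ [9, Theorem 1].

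### 2.1 The Cost of a Baseline

An *experiment* of length $n$ consists of a *pattern* $x\in\{0,1\}^n$ and a *filter* $w\in\mathbb R^n$ with $\sum_s w_sx_s=1$. Both are indexed from $0$. Let $|x|$ be the number of ones in $x$, and let $r(x)$ be the number of maximal runs of ones.

To run the experiment from round $t$, play arm $i$ when $x_s=1$ and arm $i^\star$ otherwise, and report the $w$-weighted sum of the observed losses. The report has mean $\Delta_i+\sum_sw_sb_{t+s}$ and standard deviation at most $\|w\|_2$. We therefore define the *error* of the experiment as
$$\operatorname{err}_b(w)=\max\Big\{\|w\|_2,\ \max_{1\le t\le T-n+1}\Big|\sum_sw_sb_{t+s}\Big|\Big\}.$$
When the gap is $\delta$, a round costs at most $\delta$ and a run costs two switches. The *cost of the baseline* is $\mathcal C_b$, where
$$c_b(\delta)=\min\big\{\delta n+r(x):\ \operatorname{err}_b(w)\le\delta\big\},\qquad \mathcal C_b(\Delta)=\sup_{\Delta\le\delta\le1}c_b(\delta).$$
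The minimum is over all experiments of all lengths.

## 3 Main results

Our algorithm is given $K$, $T$ and any adversarial algorithm, called the *fallback*. Let $B$ bound the adversarial regret of the fallback for all horizons up to $T$.

**Theorem 1.** *For $2\le K\le T^{1/5}$, Algorithm 1 has both of the following guarantees.*

- *In the adversarial regime, $\mathcal R_T\le B+O(T^{3/5}\log^3T)$.*
- *In the stochastically constrained regime, for every baseline $b$ and all gaps with $\Delta_{\min}\ge T^{-1/16}$,*
$$\mathcal R_T=O\Big(\log^8T\sum_{i\ne i^\star}\mathcal C_b(\Delta_i)\Big).\tag{2}$$

With the algorithm of [9] as the fallback, the adversarial regret is minimax optimal up to a constant. With the algorithm of [2], it is $O(K^{1/3}T^{2/3})$, and (1) remains true up to logarithmic factors for all gaps.

The restrictions on $K$ and $\Delta_{\min}$ come from the adversarial guarantee. If that guarantee is not needed, the first phase of our algorithm attains (2) for all $K\le T$ and all gaps.

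The next corollary gives some examples. The algorithm knows none of the parameters in it.

**Corollary 2.** *The sum $\sum_{i\ne i^\star}\mathcal C_b(\Delta_i)$ is*

1. *$\tilde O(\sum_{i\ne i^\star}\Delta_i^{-2H})$, if there are $H\in[\frac12,1]$ and $\bar b$ with $|\sum_{t\in I}(b_t-\bar b)|\le|I|^H$ for every interval $I$;*
2. *$\tilde O(\sum_{i\ne i^\star}1/\Delta_i+Km^{2/3})$, if $b$ is any sequence of period $m$;*
3. *$O(\sum_{i\ne i^\star}1/\Delta_i+Kd)$, if $b$ satisfies a homogeneous linear recurrence of order $d$ with constant coefficients.*

Part 3 covers polynomial trends and sums of damped sinusoids, with no separation between their frequencies. The endpoints of part 1 answer two questions from [2], up to logarithmic factors and within our range of parameters. Every baseline satisfies it with $H=1$, so each arm pays for its own squared gap. I.i.d. losses satisfy it with $H=\frac12$, so they admit regret $\tilde O(\sum_i1/\Delta_i)$ together with the adversarial guarantee.

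Although $\mathcal C_b$ is defined through linear, non-adaptive experiments, it also gives a lower bound for arbitrary algorithms. Throughout the paper $L=\lceil c_0\log T\rceil$, where $c_0$ is a large absolute constant. Let $X$ be a centered stationary Gaussian process of variance at most $1$, whose law may depend on $T$. Let $Z_{t,i}$ be independent standard Gaussians. For $\mu\in[\frac14,\frac34]^K$ and $\sigma=L^{-1/2}$, set
$$\ell_{t,i}=\mu_i+[\sigma X_t]+[\sigma Z_{t,i}],\tag{3}$$
where $[\cdot]$ clips to $[-\frac18,\frac18]$. Given $X$, these losses are stochastically constrained, with $b_t=\min_i\mu_i+[\sigma X_t]$.

**Theorem 3.** *Let $2\le K\le T$ and $T^{-1/3}\le\Delta\le\frac12$. For every such process $X$ and every algorithm, even one that knows $\Delta$ and the law of $X$,*
$$\sup_{\mu}\mathcal R_T=\Omega\Big(\sup_\mu\mathbb E[\mathcal C_b(\Delta)]\,/\log^2T\Big),$$
*where both suprema are over $\mu$ with $\Delta_{\min}\ge\Delta$.*

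Thus, in the range of Theorem 1, a single adversarially robust algorithm is within a factor $\tilde O(K)$ of the optimum for all of these laws at once.

## 4 Algorithm

The algorithm eliminates arms using a subroutine Probe, which estimates a gap to accuracy $\delta$ with budget $R$. It then plays the surviving arm while a subroutine Monitor checks that this remains safe.

**Algorithm 1.**

1. Set $\mathcal A=[K]$. For $\delta=1,\frac12,\frac14,\dots$, while $|\mathcal A|>1$:
   - Pick $j\in\mathcal A$ and set $\theta_j=0$. For every other $i\in\mathcal A$, call Probe$(j,i,\delta,R)$ with $R=1,2,4,\dots$ until it returns an estimate $\theta_i$.
   - Set $\hat\Delta_i=\min\{1,\theta_i-\min_{i'\in\mathcal A}\theta_{i'}\}$. Remove each $i$ with $\hat\Delta_i\ge7\delta$, and store $\hat\Delta_i$ and $\delta_i=\delta$.
2. Run Monitor, with the remaining arm as the *leader*.
3. If step 1 lasts $T^{3/5}$ rounds, or if Monitor quits, run the fallback for the remaining rounds.

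### 4.1 Probing a Gap

Let $P=128R/\delta$, which is a power of two. A *frame* is a block of $(L+1)P$ rounds, indexed locally from $0$. Define the weights $h=P\,u^{*L}$, where $u^{*L}$ is the $L$-fold convolution of the uniform distribution on $\{0,\dots,P-1\}$. Then $h\ge0$ and
$$\sum_{t\equiv s\ (\mathrm{mod}\ P)}h_t=1\quad\text{for every }s.\tag{4}$$
In particular $\sum_th_t^2\le\sum_th_t=P$. We write $\hat v(\omega)=\sum_tv_te^{-\mathrm i\omega t}$, and $hv$ is the pointwise product. We use the frequencies
$$\mathcal W=\{2\pi a/P:\ a\text{ odd},\ 0<a<P/2\}.$$

An *item* is a pair $(\omega,F)$ with $\omega\in\mathcal W$ and $F\in\mathcal F=\{2^lLP:0\le l\le L\}$. It represents the guess that the power of the baseline at frequency $\omega$ is at most about $F$.

A *plan* is a pattern $x\in\{0,1\}^P$ with $r(x)\le R$, together with thresholds $F_\omega\in\mathcal F$, such that
$$J:=\sum_{\omega\in\mathcal W}|\hat x(\omega)|^2/F_\omega\ge\delta^{-2}.$$
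Its *profile* $Q$ is the probability vector that puts mass $|\hat x(\omega)|^2/(JF_\omega)$ on the item $(\omega,F_\omega)$. There are exponentially many plans, but fewer than $LP$ items.

On $\mathbb C=\mathbb R^2$, put $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ and $\psi(z)=z/\sqrt{1+|z|^2}$.

**Algorithm 2: Probe$(j,i,\delta,R)$.** Fail if no plan exists. Otherwise play $M=L^2$ frames, doing the following in frame $k$.

1. Let $\bar Q_k$ be the minimizer, over the convex hull of the profiles, of
$$\sum_{k'}Q\cdot\lambda_{k'}+\sqrt L\sum_{\text{items }e} Q_e\log Q_e,$$
where $k'$ ranges over the earlier listening frames. Toss a fair coin.
2. On heads, *listen*. Play $j$ throughout the frame, and record $\lambda_k(\omega,F)=\mathbf 1\{|\widehat{h\ell_{\cdot,j}}(\omega)|>2\sqrt F\}$ for every item.
3. On tails, *probe*. Draw a plan whose profile $Q_k$ has mean $\bar Q_k$, and draw a uniform $\tau\in\{0,\dots,P-1\}$. Play $i$ when $x_{(t-\tau)\bmod P}=1$ and $j$ otherwise, observing the losses $y_t$. With $\hat x_\tau(\omega)=e^{-\mathrm i\omega\tau}\hat x(\omega)$ and $a_\omega=\hat x_\tau(\omega)/\sqrt{JF_\omega}$, define
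$$Y_k(\theta)=\sum_{\omega\in\mathcal W}\Big\langle a_\omega,\ \psi\Big(\frac{\widehat{hy}(\omega)-\theta\hat x_\tau(\omega)}{\sqrt{F_\omega}}\Big)\Big\rangle.$$

At the end, clip each $Y_k(\theta)$ to $[-11,11]$, sum over the probing frames, and divide by $M$. Call the result $\bar Y(\theta)$. If $\{\theta:|\bar Y(\theta)|\le10^{-3}\}$ is a nonempty interval of length at most $2\delta$, return its midpoint. Otherwise fail.

### 4.2 Monitoring the Leader

The estimate above is nonlinear, so we do not rely on it when the gaps vary adversarially. Once there is a leader, however, watching the baseline costs nothing in the stochastically constrained regime. Monitor can therefore afford to learn a linear experiment by brute force. It runs small pieces of that experiment, so that rare large changes of a gap can be detected cheaply.

Let $\bar n$ be the least power of four that is at least $T^{1/5}$. Time is divided into *windows* of $N=\bar n^{3/2}$ rounds, indexed locally from $0$. Put
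$$p_0=\bar n^{-3/2}L^{-2},\qquad p_k=\min\{p_0,\,60L/k\}.$$

A *candidate* for arm $i$ is an experiment $(x,w)$ of length $\bar n$ such that:

- $\|w\|_2\le\delta_i/L$, and $|\sum_{s\in I}w_sx_s|\le1$ for every interval $I$;
- $w$ is a multiple of an integer vector with entries in $[-T^3,T^3]$;
- its *price* $\delta_i|x|+r(x)$ is at most $L^5/\delta_i^2$.

There are at most $e^{\bar nL}$ candidates. Grouping them by $\lfloor\log_2\text{price}\rfloor$ gives at most $L$ classes. The *pool* of arm $i$ consists of the undeleted candidates in its cheapest class that still has any.

A candidate is *quiet* in a window if $|\sum_sw_s\ell_{\tau+s,j}|\le\delta_i$ for all $0\le\tau\le N-\bar n$, where $j$ is the leader.

A *cell* is a dyadic subinterval $E$ of $\{0,\dots,\bar n-1\}$. It is *heavy* if $\sum_{s\in E}|w_s|x_s\ge\delta_i$. There are at most $L$ dyadic levels, and $\sum_s|w_s|x_s\le\delta_i\sqrt{|x|}/L$. Hence a candidate has at most $\sqrt{|x|}$ heavy cells.

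**Algorithm 3: Monitor.** In window $k=1,2,\dots$:

1. Quit if some arm has an empty pool or has raised $2L$ alarms.
2. For each $i\ne j$, draw a uniform candidate from its pool. Select at most one pair $(i,E)$, where $E$ is a heavy cell of the candidate of $i$, giving each pair probability $p_k$. The total probability is at most $K\sqrt{\bar n}\,p_0\le\frac12$.
3. If no pair is selected, *listen*. Play $j$ throughout, and delete all candidates, of all arms, that are not quiet in this window.
4. If $(i,E)$ is selected, draw a uniform $\tau\in\{0,\dots,N-\bar n\}$. Play $i$ in the rounds $\tau+s$ with $s\in E$ and $x_s=1$, and play $j$ otherwise. Arm $i$ raises an alarm if the observed losses satisfy
$$\sum_sw_sy_{\tau+s}-\hat\Delta_i\sum_{s\in E}w_sx_s<-4\delta_i.\tag{5}$$

In a final incomplete window, Monitor plays $j$.

## 5 Proofs

### 5.1 Technical Preliminaries

Constants in estimates involving $L$ do not depend on $c_0$. We may assume that $T$ exceeds an absolute constant. "With high probability" means with failure probability $T^{O(1)}e^{-\Omega(L)}$. For large $c_0$, all such failures together add $O(1)$ to the regret.

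We use two standard facts.

First, follow-the-regularized-leader with the regularizer $\sqrt L\sum_e Q_e\log Q_e$, on a compact convex subset of the simplex in $\mathbb R^D$, has regret at most $\sqrt L\log D+M/\sqrt L$ on any $M$ loss vectors in $[0,1]^D$ [16, Theorem 2.11].

Second, let $V_k\in[0,1]$ be adapted, with conditional means $v_k$. With probability at least $1-2e^{-L}$, all partial sums satisfy
$$\sum v_k\le2\sum V_k+2L,\qquad\sum V_k\le2\sum v_k+L.\tag{6}$$
This is Ville's inequality for the supermartingales $\exp\sum(v_k/2-V_k)$ and $\exp\sum(V_k-2v_k)$.

**Lemma 4.** *Suppose an experiment has length $n$, $r$ runs and error at most $\eta$. Then for every integer $k\ge1$ there is an experiment with length $kn$, at most $kr$ runs and error at most $\eta\sqrt{L/k}$.*

*Proof.* Concatenate $k$ copies of $w$ with random signs. By Hoeffding's inequality and a union bound, for some choice of signs the output of this filter on $b$ has absolute value at most $\eta\sqrt{2k\log(4T)}$ at every start time. After flipping all signs if necessary, $k_+\ge k/2$ of them are positive. Use the pattern $x$ in the positive copies and $0$ in the others, and divide the filter by $k_+$. Its Euclidean norm is at most $2\eta/\sqrt k$. ∎

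*Proof of Corollary 2.* We bound $c_b(\delta)$ for $0<\delta\le1$.

(1) Let $q=\lceil1/\delta\rceil$. Take $x$ to be $q$ ones followed by $q$ zeros, and $w=(2x-1)/q$. The error is at most $2q^{H-1}$, and $\delta n+r(x)\le5$. Lemma 4 gives $c_b(\delta)=O(L\delta^{-2H})$. In particular,
$$c_b(\delta)=O(L/\delta^2)\quad\text{for every }b.\tag{7}$$

(2) Use the same experiment, with $q$ the least multiple of $m$ that is at least $2/\delta^2$. The baseline cancels exactly, so $c_b(\delta)=O(1/\delta+\delta m)$. Combine this with (7) and $\min\{\delta m,\delta^{-2}\}\le m^{2/3}$.

(3) Let $q=\lceil1/\delta\rceil$. Let $x$ consist of $d+4q$ blocks of length $q$, each equal to an independent fair bit. All segments of $b$ of this total length lie in one subspace of dimension at most $d$. Let $\Pi$ be the projection onto its orthogonal complement.

The covariance of $x$ is $q/4$ times a projection of rank $d+4q$, so $\mathbb E\|\Pi x\|^2\ge q^2$. Fix an $x$ with $\|\Pi x\|\ge q$ and set $w=\Pi x/\|\Pi x\|^2$. The error is at most $\delta$, so $c_b(\delta)=O(d+1/\delta)$. ∎

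### 5.2 Proof of Theorem 1

The analysis of Probe rests on two lemmas, proved in Appendix A. They concern the stochastically constrained regime and frames that lie within the horizon. Write $b^k$ for the baseline in frame $k$, and let $g=\Delta_i-\Delta_j$.

The first lemma turns any good experiment into a good plan.

**Lemma 5.** *Let $(x,w)$ be an experiment with length $n\le P/128$ and error at most $\eta$. Put*
$$G_\omega=LP+\frac1M\sum_{k=1}^M|\widehat{hb^k}(\omega)|^2.$$
*Then some prefix $x'$ of $x$ satisfies $\sum_{\omega\in\mathcal W}|\widehat{x'}(\omega)|^2/G_\omega\ge1/(512L\eta^2)$.*

The second lemma says that the score is nearly centered at the true gap, for every plan and every baseline.

**Lemma 6.** *Condition on the past and on the plan of a probing frame. There is a symmetric random variable $Y^0$ with $\mathbb E(Y^0)^2\le1$ and $\mathbb E|Y_k(g)-Y^0|=O(L^{-1/2})$.*

**Lemma 7.** *A call of Probe lasts $O(L^3R/\delta)$ rounds and makes $O(L^3R)$ switches. In the stochastically constrained regime, the following hold with high probability for a call that fits within the horizon. Any returned estimate is within $\delta$ of $g$. If $R\ge L^3c_b(\delta)$, an estimate is returned.*

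*Proof.* The bounds on rounds and switches follow from the definition.

The derivative $D\psi(z)$ is symmetric, with eigenvalues at least $(1+|z|^2)^{-3/2}$. So each $Y_k$, and hence $\bar Y$, is continuous and non-increasing. Clipping is odd and $1$-Lipschitz, so by Lemma 6 each clipped $Y_k(g)$ has conditional mean $O(L^{-1/2})$. Azuma's inequality gives $|\bar Y(g)|=O(L^{-1/2})\le10^{-3}$ with high probability. The interval in Probe then contains $g$, which proves the first claim.

Now let $R\ge L^3c_b(\delta)$. By Lemma 4 there is an experiment with length at most $R/\delta$, at most $R$ runs, and error at most $\delta/L$. Take $x'$ from Lemma 5, padded with zeros, and choose $F^*_\omega\in\mathcal F\cap[10G_\omega,20G_\omega]$. This is possible because $LP\le G_\omega\le LP+P^2$. Then
$$J\ge \frac{L}{10240\,\delta^2}\ge\delta^{-2},$$
so $(x',F^*)$ is a plan. Let $Q^*$ be its profile.

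Define $\lambda_k$ from the losses of arm $j$ in every frame, whether or not they are observed. By (4), constants contribute nothing to the transforms at frequencies in $\mathcal W$, and the played pattern contributes exactly $g\hat x_\tau(\omega)$. By Hoeffding's inequality, with high probability,
$$|\widehat{h\ell_{\cdot,j}}(\omega)-\widehat{hb^k}(\omega)|\le\sqrt{LP},\qquad|\widehat{hy}(\omega)-g\hat x_\tau(\omega)-\widehat{hb^k}(\omega)|\le\sqrt{LP}\tag{8}$$
for all $\omega\in\mathcal W$. The first bound holds in all frames and the second in all probing frames.

By (8), $\lambda_k(\omega,F^*_\omega)=1$ implies $|\widehat{hb^k}(\omega)|^2>10G_\omega$. For each $\omega$ this happens in at most $M/10$ frames, so $\sum_kQ^*\cdot\lambda_k\le M/10$. The regret bound of Section 5.1 gives
$$\sum_{k\text{ listening}}\bar Q_k\cdot\lambda_k\le M/10+O(M/\sqrt L).$$
Conditional on all the losses, the variables $\mathbf 1\{\text{probe}\}\,Q_k\cdot\lambda_k-\mathbf 1\{\text{listen}\}\,\bar Q_k\cdot\lambda_k$ are martingale differences. So, with high probability, the same bound holds for $\sum_{k\text{ probing}}Q_k\cdot\lambda_k$.

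Consider a probing frame and a frequency with $\lambda_k(\omega,F_\omega)=0$. By (8), the argument of $\psi$ at $\theta=g$ has modulus at most $4$. Changing $\theta$ by $\pm J^{-1/2}$ moves this argument by $\mp a_\omega$, and $|a_\omega|\le1$. All other frequencies change $Y_k$ in the same direction, and $J^{-1/2}\le\delta$. Therefore
$$|Y_k(g\pm\delta)-Y_k(g)|\ge26^{-3/2}(1-Q_k\cdot\lambda_k).$$
This inequality survives clipping whenever $|Y_k(g)|\le10$.

With high probability there are at least $M/2-O(M/\sqrt L)$ probing frames. By Lemma 6 and the inequalities of Markov and Azuma, at most $M/20+O(M/\sqrt L)$ of them have $|Y_k(g)|>10$. Hence
$$|\bar Y(g\pm\delta)-\bar Y(g)|\ge26^{-3/2}\big(\tfrac12-\tfrac1{10}-\tfrac1{20}-O(L^{-1/2})\big)>2\cdot10^{-3}.$$
The interval in Probe thus lies inside $(g-\delta,g+\delta)$, and an estimate is returned. ∎

**Lemma 8.** *Run Monitor with leader $j$. Fix $i\ne j$ and write $\delta=\delta_i$.*

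- *(a) Given the past, the expected number of pulls of $i$ in window $k$ is at most $p_kL\bar n$. The expectation of $\delta$ times the pulls of $i$, plus the switches to and from $i$, is $O(p_kL\pi)$, where $\pi$ is the largest price in the pool.*
- *(b) For every loss sequence, with high probability, $\sum_t(\ell_{t,j}-\ell_{t,i})\le O(L^3\bar n^3)$, where the sum is over the rounds played by Monitor.*
- *(c) In the stochastically constrained regime, suppose that $j=i^\star$, $|\hat\Delta_i-\Delta_i|\le2\delta$ and $\delta\ge T^{-1/16}/18$. Then, with high probability, arm $i$ never causes Monitor to quit, and $\pi=O(L^3c_b(\delta))$ throughout.*

*Proof.* (a) Together, the heavy cells contain at most $L|x|$ ones and at most $Lr(x)+\sqrt{|x|}$ runs. Since $1\le\|w\|_2\sqrt{|x|}$, we have $\sqrt{|x|}\le\delta|x|$. Each heavy cell is played with probability $p_k$, which gives both bounds.

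For the other parts, let $\phi_k$ be the fraction of the pool that is not quiet in window $k$. A listening window deletes this fraction of the pool. So the sum of $\phi_k$ over listening windows is at most $\bar nL+1$ for each price class. Conditional on all the losses, $\phi_k$ is predictable, and each window is a listening window with probability at least $\frac12$. By (6), with high probability,
$$\sum_k\phi_k=O(\bar nL^2).\tag{9}$$
Write $g_t=\ell_{t,i}-\ell_{t,j}$. The left side of (5) equals
$$\sum_sw_s\ell_{\tau+s,j}+U_E,\qquad\text{where }\ U_E=\sum_{s\in E}w_sx_s(g_{\tau+s}-\hat\Delta_i).\tag{10}$$

(b) Fix a candidate and $\tau$, and call a cell *bad* if $U_E<-5\delta$. Since $|g_t-\hat\Delta_i|\le2$, bad cells are heavy and singletons are not bad. If the candidate is quiet, playing a bad cell raises an alarm.

Let $U$ be the value of $U_E$ for the whole interval. Start from the whole interval and keep splitting bad cells in half. This ends with a partition into cells that are not bad, so the partition has at least $-U/(5\delta)$ parts. Each split added one part, so there are at least $-U/(5\delta)-1$ bad cells.

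Let $\bar g_k$ be the average of $g_t$ over window $k$. For each $s$ we have $|\mathbb E_\tau g_{\tau+s}-\bar g_k|\le2\bar n/N$. Using $\sum_sw_sx_s=1$, $\sum_s|w_s|x_s\le\delta\sqrt{\bar n}/L$ and $\hat\Delta_i\ge7\delta$, we get
$$\mathbb E_\tau U\le\bar g_k-\hat\Delta_i+\delta\le\bar g_k-6\delta.$$
Put $z_k=\max\{0,1-\bar g_k/\delta\}$. The expected number of bad cells is at least $z_k/5$. So the conditional probability of an alarm in window $k$ is at least $p_k(1-\phi_k)z_k/5$.

Let $\bar k$ be the number of completed windows. Arm $i$ raises at most $2L$ alarms, and $p_k$ is non-increasing. So (6) gives, with high probability,
$$\sum_{k\le\bar k:\ \phi_k\le1/2}z_k\le 60L/p_{\bar k}\le\bar k+60L/p_0.$$
In these windows we use $\bar g_k\ge\delta(1-z_k)$. By (9) there are $O(\bar nL^2)$ other windows, and in them $\bar g_k\ge\delta-2$. Hence
$$\sum_{k\le\bar k}\bar g_k\ge-60L/p_0-O(\bar nL^2)=-O(L^3\bar n^{3/2}).$$
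Multiplying by $N$, and allowing $N$ for an incomplete window, proves (b).

(c) Lemma 4 gives an experiment with error at most $\delta/(4L)$ and $\delta n+r(x)\le16L^3c_b(\delta)$. By (7), its length is $O(L^4/\delta^3)\le\bar n$ and its price is at most $L^5/\delta^2$.

Pad it with zeros and round $w$ to multiples of $T^{-3}$. Let $I$ be an interval maximizing $|\sum_{s\in I}w_sx_s|$. The maximum is at least $1-T^{-2}$. Set $x$ to zero outside $I$, and divide $w$ by $\sum_{s\in I}w_sx_s$. The result is a candidate with error at most $\delta/L$ and no larger price. By Hoeffding's inequality it is quiet in every window with high probability. It is then never deleted, so the pool stays nonempty and $\pi=O(L^3c_b(\delta))$.

Hoeffding's inequality also shows that, with high probability, every played cell satisfies $|\sum_{s\in E}w_sx_s(g_{\tau+s}-\Delta_i)|\le\delta$. Since $|\sum_{s\in E}w_sx_s|\le1$, this gives $|U_E|\le3\delta$. By (10), an alarm can then occur only when the tested candidate is not quiet.

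Conditional on the losses and the past, such a test has probability at most $p_0\sqrt{\bar n}\,\phi_k$ in window $k$. By (9) these probabilities sum to $O(1)$. By (6) there are at most $L+O(1)<2L$ alarms. ∎

*Proof of Theorem 1.* Note that $\sum_{k\le T}p_k=O(L^2)$.

**Adversarial regime.** Step 1 costs $O(T^{3/5})$. By Lemma 8(a), Monitor makes $O(KL^3\bar n)$ pulls of other arms in expectation, each costing at most $3$ relative to the leader. By Lemma 8(b), the leader loses $O(L^3T^{3/5})$ to any fixed arm. The fallback adds at most $B$.

**Stochastically constrained regime.** Assume that the conclusions of Lemma 7 hold for every call. While $i^\star\in\mathcal A$ we have $|\hat\Delta_i-\Delta_i|\le2\delta$, so $i^\star$ is never removed. An arm that survives level $\delta$ has gap at most $9\delta$. Hence every arm present at level $\delta$ has gap at most $18\delta$.

Each comparison at level $\delta$ stops with $R\le2L^3c_b(\delta)$. It therefore lasts $O(L^6c_b(\delta)/\delta)$ rounds and costs $O(L^6c_b(\delta))$. There are as many comparisons at a level as there are suboptimal arms in $\mathcal A$. For each such arm $i$ we have $\delta\ge\Delta_i/18$, so Lemma 4 gives $c_b(\delta)=O(L\,\mathcal C_b(\Delta_i))$.

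At most $L$ levels are played, since level $\delta$ lasts at least $1/\delta$ rounds. So step 1 costs $O(L^8\sum_{i\ne i^\star}\mathcal C_b(\Delta_i))$. This did not use the restrictions on $K$ and $\Delta_{\min}$.

By (7), step 1 lasts $O(KL^7/\Delta_{\min}^3)<T^{3/5}$ rounds. So Monitor starts, and the hypotheses of Lemma 8(c) hold for every arm. With high probability Monitor never quits. By Lemma 8(a) and $\Delta_i\le18\delta_i$, its expected cost is
$$O\Big(L^6\sum_{i\ne i^\star}c_b(\delta_i)\Big)=O\Big(L^7\sum_{i\ne i^\star}\mathcal C_b(\Delta_i)\Big).\qquad∎$$

For smaller gaps, (7) and the cap on prices bound the cost incurred before the fallback by $\tilde O(\sum_{i\ne i^\star}\Delta_i^{-2})$. This proves the remark about (1) in Section 3.

### 5.3 Proof of Theorem 3

With high probability no clipping occurs in (3), so we compute probabilities in the unclipped model. There the player sees $\mu_{I_t}+V_t$, where $V_t=\sigma(X_t+Z_{t,I_t})$. The variables $Z_{t,I_t}$ are i.i.d., and independent of $X$ and of the player's internal randomness.

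Let $\Sigma_n$ be the covariance of $(V_1,\dots,V_n)$, and define
$$\gamma(\delta)=\min\big\{\delta n+r(x):\ n\ge1,\ x\in\{0,1\}^n,\ \delta^2x^\top\Sigma_n^{-1}x\ge1\big\}.$$
A uniformly random $x$ has $\mathbb E\,x^\top\Sigma_n^{-1}x\ge\frac14\operatorname{tr}\Sigma_n^{-1}\ge n/4$, so $\gamma(\delta)\le10/\delta^2$. Let $\Gamma$ be the maximum of $\gamma(\delta)$ over the grid $\{\Delta,2\Delta,4\Delta,\dots\}\cap(0,\frac12]$.

**The cost of the baseline is $O(L^2\Gamma)$.** For $\delta$ in the grid, let $x$ attain $\gamma(\delta)$, and put $w=\Sigma_n^{-1}x/(x^\top\Sigma_n^{-1}x)$. Then $\sigma^2\|w\|_2^2\le w^\top\Sigma_nw\le\delta^2$.

The experiment with pattern $(x,0)$ and filter $(w,-w)$ cancels constants. By stationarity, its output on $\sigma X$ has variance at most $4\delta^2$ at every start time. So its error is at most $2\sqrt L\,\delta$ with high probability, and Lemma 4 gives $c_b(\delta)=O(L^2\gamma(\delta))$.

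Every $\delta'\in[\Delta,1]$ lies in $[\delta,4\delta]$ for some grid point $\delta$, and then $c_b(\delta')\le4c_b(\delta)$. Using (7) on the failure event, we get $\mathbb E\,\mathcal C_b(\Delta)=O(L^2\Gamma)$ for every $\mu$.

**Every algorithm pays $\Omega(\Gamma)$.** Take a grid point $\delta$ with $\gamma(\delta)=\Gamma$. Since $\mathcal S_T\ge1$, we may assume $\Gamma\ge20$. Let $n=\lfloor\Gamma/(20\delta)\rfloor$, so that $n\le T$ and $\delta n\ge\Gamma/40$.

Under $\mathbb P_0$ all $\mu_i$ equal $\frac34$. Under $\mathbb P_a$, for $a\in\{1,2\}$, the value $\mu_a$ is lowered by $\delta$. Stop the game after round $n$, or earlier when the player chooses an action that would make the number of switches exceed $\Gamma/2$. Let $\nu\le n$ be the number of observed rounds.

Let $\xi\in\{0,1\}^\nu$ indicate the pulls of arm $a$. Then $\delta\nu+r(\xi)<\Gamma$, so the definition of $\gamma$ gives $\delta^2\xi^\top\Sigma_\nu^{-1}\xi<1$.

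Let $A$ be the inverse of the lower triangular Cholesky factor of $\Sigma_n$. Given the past, observation $t$ has the same variance under $\mathbb P_0$ and $\mathbb P_a$, and its means differ by $\delta|(A\xi)_t|$ standard deviations. By the chain rule, the stopped games satisfy
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_a)=\tfrac{\delta^2}2\,\mathbb E_0\sum_{t\le\nu}(A\xi)_t^2=\tfrac{\delta^2}2\,\mathbb E_0\big[\xi^\top\Sigma_\nu^{-1}\xi\big]\le\tfrac12.$$

Let $\mathcal E_a$ be the event that $\nu<n$ or that arm $a$ is pulled at most $n/2$ times in the stopped game. One of $\mathcal E_1,\mathcal E_2$ always occurs, so $\mathbb P_0(\mathcal E_a)\ge\frac12$ for some $a$. The data processing inequality gives $\frac12\log(1/\mathbb P_a(\mathcal E_a))-\log2\le\frac12$, that is, $\mathbb P_a(\mathcal E_a)\ge1/(4e)$.

On $\mathcal E_a$ the player pays at least $\min\{\Gamma/2,\delta n/2\}\ge\Gamma/80$. This instance has $\Delta_{\min}=\delta\ge\Delta$. ∎

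## 6 Discussion

The definition in [2] also allows the baseline to react to past actions. Theorem 1 cannot be extended to that case.

To see this, consider two Bernoulli arms with means $(\frac12,\frac12+\Delta)$, where $\Delta\le\frac18$. In a second environment the means are $(\frac12,\frac12-\Delta)$ after a pull of arm 1, and $(\frac12+2\Delta,\frac12+\Delta)$ after a pull of arm 2. The best arm is reversed. Yet the observations differ only in rounds with a switch, and each switch contributes $O(\Delta^2)$ to the relative entropy. So an algorithm with regret $o(\min\{\Delta^{-2},\Delta T\})$ in the first environment has regret $\Omega(\Delta T)$ in the second.

We have not optimized the logarithmic factors or the exponent $1/16$. That exponent comes from the time Monitor needs to search through all candidates.

**Open Question 1.** For fixed $K$, does Theorem 1 hold for all gaps down to $T^{-1/3}$?

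Both subroutines work with exponentially large sets.

**Open Question 2.** Can (2) be attained in polynomial time?

Our lower bound concerns Gaussian laws, and it leaves a factor of $K$ open. On other baselines nonlinear experiments may be cheaper. It may also be possible to ignore a few start times in the definition of the error.

**Open Question 3.** How far can the class of experiments be enlarged while keeping a polylogarithmic overhead and the adversarial guarantee?

## A Proofs of Lemmas 5 and 6

### Proof of Lemma 5

Let $W(z)=\sum_sw_sz^s$ and $\rho=8/P$. For $\omega\in\mathcal W$, let $\mathbb D_\omega$ be the closed complex disc of radius $\rho$ around $\zeta=e^{\mathrm i\omega}$, and put $m_\omega=\min_{\mathbb D_\omega}|W|$. We prove that
$$\sum_{\omega}m_\omega^2|\widehat{hb^k}(\omega)|^2\le4P^2\eta^2\quad\text{for every frame }k,\tag{11}$$
$$\sum_\omega m_\omega|\widehat{x'}(\omega)|\ge P/16\quad\text{for some prefix }x'.\tag{12}$$

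These two bounds suffice. Parseval's identity gives $\sum_\omega m_\omega^2\le P\eta^2$, so (11) implies $\sum_\omega m_\omega^2G_\omega\le2LP^2\eta^2$. The lemma then follows from (12) and the Cauchy–Schwarz inequality.

**Proof of (11).** We invert the filter near each frequency. Drop the index $k$. Let $S$ be the shift $(Sv)_t=v_{t+1}$, and let $(\nabla h)_t=h_{t-1}-h_t$. Summation by parts gives
$$\sum_th_t\zeta^{-t}\big((S-\zeta)^lv\big)_t=\zeta^l\sum_t(\nabla^lh)_t\,\zeta^{-t}v_t.\tag{13}$$
Put $d=L-1$. For $l\le d$ we have $\nabla^lh=(\nabla u)^{*l}*Pu^{*(L-l)}$. Here $\|\nabla u\|_1=2/P$, and the second factor satisfies (4). So $\nabla^lh$ is supported in $[0,LP)$, and
$$\sum_{t\equiv s\ (\mathrm{mod}\ P)}|(\nabla^lh)_t|\le(2/P)^l\quad\text{for every }s.\tag{14}$$

Suppose that $m_\omega>0$. By Cauchy's estimate, the Taylor coefficients of $1/W$ at $\zeta$ satisfy $|\alpha_l|\le\rho^{-l}/m_\omega$. There is a polynomial $V$ of degree less than $n$ such that
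$$1=W(z)\sum_{l<d}\alpha_l(z-\zeta)^l+(z-\zeta)^dV(z).\tag{15}$$

For $|z|\le1+\rho$ we have $|W(z)|\le2\sqrt n\,\eta$. If also $|z-\zeta|\ge\rho$, then (15) gives $m_\omega|V(z)|\le3d\sqrt n\,\eta\rho^{-d}$. By the maximum principle, this bound also holds inside $\mathbb D_\omega$. It therefore holds on the unit circle, and hence for every coefficient of $m_\omega V$.

Let $f=W(S)b$. Then $|f_t|\le\eta$ for $0\le t<LP$, because these placements of $w$ lie inside the frame. Substitute $S$ for $z$ in (15), apply both sides to $b$, and use (13), (14) and $|b_t|\le1$. We obtain
$$m_\omega|\widehat{hb}(\omega)|\le\sum_{l<d}\rho^{-l}\big|\widehat{(\nabla^lh)f}(\omega)\big|+3dn^{3/2}P4^{-d}\eta.$$
This also holds when $m_\omega=0$. The last term is at most $\eta$, since $P\le T$.

By (14) and Parseval's identity modulo $P$, the vector $\big(\widehat{(\nabla^lh)f}(\omega)\big)_\omega$ has norm at most $P(2/P)^l\eta$. So the vector of left sides has norm at most $P\eta\sum_l4^{-l}+\sqrt P\,\eta\le2P\eta$. This is (11).

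**Proof of (12).** Let $A(z)=\sum_sx_sz^{n-1-s}$ and $q=WA$. Then $\deg q\le D:=2n$, and the coefficient of $z^{n-1}$ in $q$ is $1$.

The set $\mathcal Z=\{e^{\pm\mathrm i\omega}:\omega\in\mathcal W\}$ consists of $P/2$ equally spaced points. So $q(\zeta)\zeta^{1-n}$ has average $1$ over $\mathcal Z$. By conjugate symmetry, $\sum_{\omega\in\mathcal W}|q(e^{\mathrm i\omega})|\ge P/4$.

Let $\mathcal K(z)=\sum_{|l|<D}(1-|l|/D)z^l$ be the Fejér kernel. Every polynomial $p$ of degree at most $D$ satisfies
$$\zeta p'(\zeta)=\frac D{|\mathcal Z|}\sum_{\zeta'\in\mathcal Z}p(\zeta')\,(\zeta/\zeta')^D\,\mathcal K(\zeta/\zeta'),$$
as one checks on monomials, using $2D\le|\mathcal Z|$. The kernel is nonnegative and has average $1$ over the $|\mathcal Z|$-th roots of unity. This gives the discrete Bernstein inequality $\sum_{\mathcal Z}|p'|\le D\sum_{\mathcal Z}|p|$.

Apply it to $q$ and its derivatives. Taylor's formula and $\rho D\le\frac18$ give
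$$\sum_\omega\min_{\mathbb D_\omega}|q|\ge\sum_\omega\Big(|q(e^{\mathrm i\omega})|-\sum_{l\ge1}\frac{\rho^l}{l!}|q^{(l)}(e^{\mathrm i\omega})|\Big)\ge(2-e^{\rho D})\frac P4\ge\frac P8.$$
Hence $\sum_\omega m_\omega\max_{\mathbb D_\omega}|A|\ge P/8$.

Let $A_l$ consist of the terms of $A$ of degree at least $l$. Then $|A_l(e^{\mathrm i\omega})|=|\widehat{x'}(\omega)|$, where $x'$ is the prefix of length $n-l$. For $z\in\mathbb D_\omega$, Abel summation gives
$$A(z)=A_0(\zeta)+\sum_{l=1}^{n-1}\big((z/\zeta)^l-(z/\zeta)^{l-1}\big)A_l(\zeta).$$
The moduli of the coefficients are at most $1$ and $\rho(1+\rho)^{l-1}$. These bounds do not depend on $\omega$, and they sum to $(1+\rho)^{n-1}\le2$. So some $l$ satisfies $\sum_\omega m_\omega|A_l(e^{\mathrm i\omega})|\ge P/16$, which is (12). ∎

### Proof of Lemma 6

Let $e_t$ be the observed loss in round $t$ minus the mean of the arm played. Given $\tau$, the $e_t$ are independent, centered and bounded by $1$. Their laws may depend on $\tau$, which is why an expansion is needed. By (4),
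$$Y_k(g)=\sum_\omega\langle a_\omega,\psi(z_\omega+\epsilon_\omega)\rangle,\qquad z_\omega=\frac{\widehat{hb^k}(\omega)}{\sqrt{F_\omega}},\qquad\epsilon_\omega=\frac{\widehat{he}(\omega)}{\sqrt{F_\omega}}.$$
We have $\sum_\omega|a_\omega|^2=1$, and the characters $\tau\mapsto e^{-\mathrm i\omega\tau}$ are orthogonal. So for any $v_\omega\in\mathbb C$ that do not depend on $\tau$,
$$\mathbb E_\tau\Big(\sum_\omega\langle a_\omega,v_\omega\rangle\Big)^2\le\max_\omega|v_\omega|^2.\tag{16}$$
Set $Y^0=\sum_\omega\langle a_\omega,\psi(z_\omega)\rangle$. By (16), $\mathbb E(Y^0)^2\le1$. Adding $P/2$ to $\tau$ negates every $a_\omega$, so $Y^0$ is symmetric.

Below, $C$ denotes an absolute constant that may change from line to line. For $z\in\mathbb R^2$ and $v\in\mathbb C^2$ with $\|v\|\le\frac14$, we have $|2z\cdot v+v\cdot v|\le(1+|z|^2)/2$. Thus $\psi$ extends holomorphically, with a uniform bound, to the complex ball of radius $\frac14$ around each real point. Cauchy's estimates and polarization give $\|D^d\psi(z)\|\le d!\,C^d$ for the multilinear norm, for all real $z$ and all $d\ge1$.

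Expand $\psi$ around each $z_\omega$. The term of order $d$ in $Y_k(g)$ is $\Psi_d=\sum_{\mathbf t}q_{\mathbf t}\,e_{t_1}\cdots e_{t_d}$, where
$$q_{\mathbf t}=\frac{h_{t_1}\cdots h_{t_d}}{d!}\sum_\omega\Big\langle a_\omega,\ F_\omega^{-d/2}D^d\psi(z_\omega)\big[e^{-\mathrm i\omega t_1},\dots,e^{-\mathrm i\omega t_d}\big]\Big\rangle.$$
By (16) and $F_\omega\ge LP$,
$$\mathbb E_\tau q_{\mathbf t}^2\le\big(C/(LP)\big)^d\prod_lh_{t_l}^2.$$

Given $\tau$, a product of the $e_t$ has mean zero if some index occurs exactly once. Otherwise its mean is at most $1$ in absolute value. Expanding the square and applying Cauchy–Schwarz in $\tau$ gives
$$\mathbb E\Psi_d^2\le\big(C/(LP)\big)^d\,{\sum}'\,h_{t_1}\cdots h_{t_{2d}},$$
where $\sum'$ is over the tuples in which no index occurs exactly once.

To bound this sum, let $\chi_t$ be independent, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. They are centered, and all their higher moments are at least $1$. So the sum is at most $\mathbb E(\sum_th_t\chi_t)^{2d}\le(CdP)^d$, by Hoeffding's inequality and $\sum_th_t^2\le P$. Therefore
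$$\mathbb E|\Psi_d|\le(Cd/L)^{d/2}.$$

Stop the expansion at order $\bar d=\lceil\log_2T\rceil$. The remainder has absolute value at most $C^{\bar d}\sum_\omega|a_\omega||\epsilon_\omega|^{\bar d}$. By Hoeffding's inequality and $\sum_\omega|a_\omega|\le\sqrt T$, its mean is at most $\sqrt T\,(C\bar d/L)^{\bar d/2}$.

For $c_0$ large enough, $C\bar d/L\le\frac1{16}$. Hence
$$\mathbb E|Y_k(g)-Y^0|\le\sqrt{C/L}\,\Big(\sum_{d\ge1}\sqrt d\,4^{1-d}+\sqrt{T\bar d}\;4^{1-\bar d}\Big)=O(L^{-1/2}).\qquad∎$$
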